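# The Worst-Case Complexity of Rank-One Tensor Problems in High-Order Segmentation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Segmentation reshapes a vector of length $M=I^N$ into a tensor of order $N$ and mode size $I$, and identifies a system by finding low-rank tensors in the data. At the highest order a rank-one model has only $O(\log M)$ parameters, and the known NP-hardness results no longer apply. We determine the worst-case cost that remains. Under the exponential time hypothesis (ETH), and for orders above a constant, deciding whether a subspace contains a rank-one tensor takes time $N^{\Theta(NI)}$. The same holds for comparing the spectral norm with a threshold. For $I=2$ this is $M^{\Theta(\log\log M)}$, so these problems are neither polynomial nor NP-hard. Under the gap version of ETH we obtain the full trade-off between time and accuracy for real tensors with $I=2$. Approximating the spectral norm within a factor $M^{1/q}$ takes time $M^{\Theta(\log q)}$, for regularly growing $q$ between a large constant and $\log M$. In particular, a constant factor costs as much as the exact value, up to a constant in the exponent. For complex tensors, and for the approximate subspace problem, we prove the weaker lower bound $M^{\Omega(\log\log q)}$. It still excludes a factor $M^{o(1)}$ in polynomial time.**

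***Index Terms*—Blind system identification, segmentation, rank-one approximation, spectral norm, computational complexity**

## I. Introduction

Boussé, Debals and De Lathauwer identify large convolutive systems by assuming that every coefficient vector becomes a low-rank tensor after reshaping [1], [2]. The order of that tensor is chosen by the user. A higher order gives a smaller model and, as shown by example in [1], milder uniqueness conditions. The extreme choice is the format $2\times2\times\cdots\times2$ known from scientific computing [3].

It is then natural to ask whether a high order also makes identification tractable. The algebraic method of [1] needs rank conditions on the factors, and the optimization-based methods have no global guarantee. On the other hand, the hardness results for tensor rank, rank-one approximation and low-rank matrices in a subspace [4]–[6] rely on large modes. With modes of size two, the data have $M$ entries and a rank-one tensor has about $\log M$ parameters. A search over two values per parameter would already take only polynomial time.

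In this paper we show that polynomial time is nevertheless out of reach under standard hypotheses, and we find the correct exponent. Table I lists the results. The main one is the second row, which gives matching bounds over the whole range of accuracies, from a factor 2 to a small power of $M$.

**TABLE I.** Worst-case running times. The order $N$ and the parameter $q$ exceed a constant, and $q\le \log M$. The regularity conditions are given in Definitions 3 and 4.

| Problem | Lower bound | Upper bound | Hypothesis |
|---|---|---|---|
| Exact rank-one detection and exact spectral norm, real or complex, any $I$ | $N^{\Omega(NI)}$ | $N^{O(NI)}$ | ETH |
| Real spectral norm within $M^{1/q}$, $I=2$ | $M^{\Omega(\log q)}$ | $M^{O(\log q)}$ | Gap-ETH |
| Complex spectral norm within $M^{1/q}$, and detection with gap $M^{1/q}$, $I=2$ | $M^{\Omega(\log\log q)}$ | $M^{O(\log q)}$ | Gap-ETH |

Earlier lower bounds for approximating the spectral norm, such as [7], [8], let the mode size grow. For bounded mode size, the spectral norm of a *symmetric* tensor is computable in polynomial time [9]. The squared spectral norm of a unit tensor can be estimated efficiently to a fixed *additive* accuracy from copies of the corresponding quantum state [10], [11]. This gives no relative guarantee when the spectral norm is small. The hardness result in [10] is measured in $N$ and does not exclude time polynomial in $2^N$. *Generic* rank-one tensors in a subspace of moderate dimension can be found in polynomial time [12]. We know of no earlier superpolynomial lower bound for densely stored tensors of bounded mode size.

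Our upper bounds use standard methods, and the contribution lies in the lower bounds. These use three known ideas. The first is the coin-weighing construction of Lindström [13], which was applied to exact complexity in [14], [15]. The second is the Riesz product [16]. The third is the permutation and hitting set encoding of Lokshtanov, Marx and Saurabh [17]. For $I=2$, the exact lower bound can also be derived from their theorem on hitting sets with at most one element per row. We give a direct construction, since the other formats and the gap version require one.

The remainder of this section fixes notation and hypotheses. Section II defines the problems and gives the algorithms. Section III treats the real spectral norm, and Section IV treats subspaces. Section V returns to blind identification.

### A. Notation and definitions

Vectors, matrices and tensors are written as $\mathbf a$, $\mathbf A$ and $\mathcal A$. The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and logarithms have base two. The *format* $(N,I)$, with $N,I\ge2$, is the space $(\mathbb K^I)^{\otimes N}$. Segmentation identifies it with $\mathbb K^M$, $M=I^N$. A *rank-one tensor* is a product $\mathbf y_1\otimes\cdots\otimes\mathbf y_N$ of nonzero vectors over $\mathbb K$. The *spectral norm* is
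$$\|\mathcal T\|_\sigma=\max\{|\langle\mathcal T,\mathcal Y\rangle| : \mathcal Y\text{ has rank one},\ \|\mathcal Y\|=1\},$$
where $\|\cdot\|$ is the Frobenius norm. It equals the norm of a best rank-one approximation of $\mathcal T$.

Inputs are rational and stored densely. A subspace $V$ is given by its orthogonal projector $\mathbf P_V$. Time means bit operations of a deterministic algorithm. Upper bounds hold up to a factor polynomial in the input length. Lower bounds refer to inputs of length at most $M^{C_0}$, for a fixed constant $C_0$.

We can always raise the order of an instance by tensoring with copies of a unit vector $\mathbf e_1$. We call this *padding*. It changes none of the answers below.

### B. Complexity hypotheses

A *$\kappa$-formula* is a conjunction of clauses, each with at most three literals on distinct variables, in which every variable occurs between one and $\kappa$ times. It is *$\varepsilon$-far* if every assignment violates at least a fraction $\varepsilon$ of the clauses.

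**ETH** [18]. There are $\kappa$ and $\gamma>0$ such that satisfiability of $\kappa$-formulas in $n$ variables cannot be decided in time $O(2^{\gamma n})$.

**Gap-ETH** [19], [20]. There are $\kappa$, $\gamma>0$ and a rational $\varepsilon\in(0,1)$ such that satisfiable and $\varepsilon$-far $\kappa$-formulas in $n$ variables cannot be distinguished in time $O(2^{\gamma n})$.

These bounded-occurrence forms follow from the usual ones by sparsification [18] and degree reduction [21]. All constants below may depend on $\kappa,\gamma,\varepsilon$, and on the rank $P$ where it appears.

## II. Rank-One Problems in Segmentation

We define the problems in Subsection II-A and solve them in Subsection II-B. Subsection II-C contains the counting argument shared by the two gap lower bounds.

### A. Definition

The noiseless model of [1] is $\mathbf X=\mathbf G\mathbf S^{\mathrm T}$. The columns of $\mathbf G$ are the coefficient vectors, and $\mathbf S$ contains the delayed inputs. If $\mathbf S$ has full column rank, every coefficient vector lies in the range of $\mathbf X$. One therefore has to find low-rank tensors in a known subspace.

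**Definition 1.** For fixed $P\ge1$, *rank-$P$ detection* asks whether $V$ contains a nonzero tensor of rank at most $P$. The *exact spectral norm problem* asks whether $\|\mathcal T\|_\sigma\ge\lambda$ for a given rational $\lambda\geq 0$.

**Definition 2.** Let $I=2$. *Approximation within $M^{1/q}$* asks for a number between $M^{-1/q}\|\mathcal T\|_\sigma$ and $\|\mathcal T\|_\sigma$. *Detection with gap $M^{1/q}$* asks to distinguish two cases:

- $V$ contains a rank-one tensor;
- $\|\mathbf P_V\mathcal Y\|\le M^{-1/q}\|\mathcal Y\|$ for every rank-one tensor $\mathcal Y$.

The choice $q=N$ gives the factor 2.

### B. Algorithms

We use the following result [22, Ch. 13]. Given a bounded number of integer polynomials of degree at most $d$ in $k$ real variables, one can compute an algebraic point in every connected component of every realizable sign condition. The time is $d^{O(k)}$ times a polynomial in the bit size of the coefficients.

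**Algorithm 1:** Grid search for $\max \mathbf y^{\mathrm H}\mathbf A\mathbf y/\|\mathbf y\|^2$ over rank-one $\mathbf y$, with $\mathbf A$ positive semidefinite and $I=2$.

1. Set $B=\lceil\sqrt{2q}\rceil$.
2. List the nonzero vectors in $\mathbb K^2$ whose real and imaginary parts are integers of modulus at most $B$.
3. Return the largest quotient over all products of $N$ listed vectors.

**Theorem 1.** The problems of Definition 1 can be solved in time $N^{O(NI)}$. If $V$ contains finitely many rank-one tensors up to scaling, they can be listed in the same time. For $2\le q\le N$, the problems of Definition 2 can be solved in time $M^{O(\log q)}$.

*Proof.* Write $\mathcal Y$ as a sum of $P$ products of unknown vectors. Detection asks for a solution of $\|\mathcal Y-\mathbf P_V\mathcal Y\|^2=0$ and $\|\mathcal Y\|^2=1$. This system has degree $2N$ and at most $2NIP$ real variables.

For $P=1$ we may instead impose $\sum_n(\|\mathbf y_n\|^2-1)^2=0$. In the finite case each connected component of the solution set then represents a single direction, so all directions are found. For the spectral norm, combine the same normalization with $|\langle\mathcal T,\mathcal Y\rangle|^2\ge\lambda^2$.

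For the last claim, apply Algorithm 1 to $\mathbf A=\operatorname{vec}(\mathcal T)\operatorname{vec}(\mathcal T)^{\mathrm H}$ or to $\mathbf A=\mathbf P_V$. Rounding $B\mathbf u$ shows that every unit vector $\mathbf u$ makes an angle of squared sine at most $1/(2q)$ with a listed vector. Start from a maximizer and treat the modes one at a time. With the other factors fixed, the objective is the Rayleigh quotient of a positive semidefinite $2\times2$ matrix. A listed vector near its dominant eigenvector loses at most a factor $1-1/(2q)$. In total we retain a fraction $(1-1/(2q))^N\ge M^{-1/q}$ of the maximum, which suffices for both problems. The list has $O(q^2)$ elements. □

### C. From reductions to running times

**Definition 3.** An integer-valued function $q=q(N)$ is *admissible* if it is computable in time polynomial in $N$ and satisfies $q_0\le q(N)\le N$ and $q(N+1)\le2q(N)$ for all large $N$. Here $q_0$ is a sufficiently large constant.

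Examples are large constants, $\lfloor N/\log N\rfloor$, and $\lfloor N/a\rfloor$ for a fixed integer $a\geq1$.

**Lemma 1.** Let $q$ be admissible and let $w=\log q$ or $w=\log\log q$. Suppose that, for all large $N$, every $\kappa$-formula with at most $c_1Nw$ variables can be mapped in time $M^{C_1}$ to an instance of format $(N,2)$ whose solution distinguishes satisfiable from $\varepsilon$-far formulas. Under Gap-ETH, and for $q_0$ large enough, these instances cannot be solved in time $M^{cw}$, where $c=c_1\gamma/4$.

*Proof.* The function $h(N)=Nw$ tends to infinity, and $h(N+1)\le2h(N)$ for large $N$. For large $n$, the least $N$ with $c_1h(N)\ge n$ therefore has $c_1h(N)\le2n$. If $q_0$ is large, then $C_1\le cw$. The reduction and the algorithm together would take time $O(2^{ch(N)})=O(2^{\gamma n/2})$. □

## III. The Real Spectral Norm

To exceed polynomial time, a reduction must store more than a constant number of Boolean variables per mode. It must also read them with polynomials that have bounded degree in each mode and are bounded everywhere. Subsection III-A stores order $m\log m$ variables in $m$ angles in this way. Subsection III-B combines many such blocks to obtain a large gap, and Subsection III-C converts the result into a tensor.

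### A. Many independent frequencies

The following construction is a variant of Lindström's [13].

**Lemma 2.** Let $D\ge2$ be an integer and $m$ a power of two. One can construct, in time polynomial in $m$, vectors $\mathbf a_1,\dots,\mathbf a_\nu\in\{-1,0,1\}^m$ with
$$\nu\ge\frac{m\log m}{2\log(D+1)}$$
such that $\sum_jk_j\mathbf a_j=\mathbf 0$ with integers $|k_j|\le D$ implies that all $k_j$ are zero.

*Proof.* Index the coordinates by the subsets $T$ of $\{1,\dots,\log m\}$. For each subset $S$ and each integer $j\ge0$ with $(D+1)^j\le2^{|S|}$, choose a family $F_{S,j}$ of $(D+1)^j$ subsets of $S$. Define
$$a_{S,j}(T)=\begin{cases}(-1)^{|T\cap S|}&\text{if }T\cap S\in F_{S,j},\\0&\text{otherwise.}\end{cases}$$
The number of vectors is at least $\sum_S|S|/\log(D+1)$, which is the stated bound.

Let $L_S(\mathbf a)=\sum_{T\subseteq S}(-1)^{|T|}a(T)$. Then $L_S(\mathbf a_{S,j})=(D+1)^j$. If $S\not\subseteq S'$, then $L_S(\mathbf a_{S',j})=0$, because terms that differ in a fixed element of $S\setminus S'$ cancel.

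Given a nontrivial relation, choose $S$ maximal under inclusion among the sets with a nonzero coefficient. Applying $L_S$ gives $\sum_jk_{S,j}(D+1)^j=0$. The first nonzero $k_{S,j}$ is then divisible by $D+1$, a contradiction. □

Although there are far more frequencies than angles, the corresponding cosines can imitate every sign pattern on average.

**Lemma 3.** For every $\mathbf s\in\{-1,1\}^\nu$ there is a probability distribution on $\boldsymbol\theta\in(\mathbb R/2\pi\mathbb Z)^m$ such that
$$\mathbb E\,[s_j\cos(\mathbf a_j^{\mathrm T}\boldsymbol\theta)]=1-1/D\qquad\text{for all }j.$$

*Proof.* Let $\Phi(x)=\sum_{|k|<D}(1-|k|/D)e^{\mathrm ikx}\ge0$ be the Fejér kernel. Put $\varphi_j=0$ if $s_j=1$, and $\varphi_j=\pi$ otherwise. Consider the Riesz product
$$\mu(\boldsymbol\theta)=\prod_{j=1}^\nu\Phi(\mathbf a_j^{\mathrm T}\boldsymbol\theta-\varphi_j)\ge0 .$$
Expand it as a sum over $(k_1,\dots,k_\nu)$. By Lemma 2, only the zero tuple has frequency zero. Hence $\mu$ is a probability density with respect to the uniform measure.

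After multiplication by $e^{\mathrm i(\mathbf a_j^{\mathrm T}\boldsymbol\theta-\varphi_j)}$, only the tuple with $k_j=-1$ and all other entries zero has frequency zero. It contributes $1-1/D$. Taking real parts finishes the proof. □

### B. A trigonometric polynomial with a large gap

Set $D=\lceil4/\varepsilon\rceil$. Take $t$ *blocks*, each with its own $m$ angles, and let $\boldsymbol\theta$ collect all $mt$ angles.

Consider a $\kappa$-formula with $n\le t\nu$ variables. Replacing it by disjoint copies, we may assume $n\ge t\nu/2$. Its number of clauses then satisfies
$$J\ge n/3\ge t\nu/6. \tag{1}$$
Place at most $\nu$ variables in each block, and give the variables of a block distinct frequencies from Lemma 2. A clause *meets* the blocks of its variables. Each block meets at most $\kappa\nu$ clauses.

For a variable $x$ with frequency $\mathbf a_j$ in block $b$, put
$$p_x(\boldsymbol\theta)=\tfrac12\bigl(1+\cos(\mathbf a_j^{\mathrm T}\boldsymbol\theta^{(b)})\bigr).$$
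Let $v_c(\boldsymbol\theta)$ be the probability that clause $c$ is false when the variables are independently true with probabilities $p_x(\boldsymbol\theta)$. It is a product of at most three factors $p_x$ or $1-p_x$. Thus it takes values in $[0,1]$ and has degree at most three in every angle.

Averaging the $v_c$ would give only a constant gap, whereas multiplying all of them would raise the degree. We therefore multiply over random clauses that meet disjoint sets of blocks. Draw
$$s=\lfloor\varepsilon t/(36\kappa)\rfloor$$
clauses independently and uniformly. Accept a clause if it meets no block met by an earlier accepted clause. Define
$$F(\boldsymbol\theta)=\mathbb E\prod_{c\text{ accepted}}\bigl(1-v_c(\boldsymbol\theta)\bigr), \tag{2}$$
where the expectation is over the draws.

**Lemma 4.** The function $F$ is a nonnegative trigonometric polynomial of degree at most three in each angle. Its Fourier coefficients are rational and computable in time $2^{O(mt)}$. Moreover,

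- $\max F\ge(1-\varepsilon/8)^s$ if the formula is satisfiable;
- $\max F\le(1-\varepsilon/2)^s$ if the formula is $\varepsilon$-far.

*Proof.* Each block occurs in at most one factor of each product in (2), which gives the degree bound.

To compute $F$, store for every set $U$ of blocks the contribution of those draws so far that have used exactly $U$. There are $2^t$ sets, and each polynomial has at most $7^{mt}$ coefficients. One further draw updates each stored polynomial by $J$ multiplications. All bit lengths are polynomial in $mt$.

Suppose that the formula has a satisfying assignment. Draw the blocks of $\boldsymbol\theta$ independently from the distributions of Lemma 3, with $s_j=1$ for true variables and $s_j=-1$ for false ones. Every clause contains a true literal, and $v_c$ is at most the factor belonging to that literal. Hence $\mathbb E_{\boldsymbol\theta}v_c\le1/(2D)\le\varepsilon/8$. Accepted clauses depend on disjoint blocks, so their factors are independent. It follows that $\mathbb E_{\boldsymbol\theta}F\ge(1-\varepsilon/8)^s$.

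Now suppose that the formula is $\varepsilon$-far, and fix $\boldsymbol\theta$. The sum $\sum_cv_c(\boldsymbol\theta)$ is the expected number of clauses violated by a random assignment. It is therefore at least $\varepsilon J$. At any draw, the number of clauses that would be rejected is at most
$$3s\kappa\nu\le\varepsilon t\nu/12\le\varepsilon J/2,$$
by (1). Count a rejected clause as a factor one. Conditionally on the earlier draws, the next factor has expectation at most $1-\varepsilon/2$. Induction over the draws gives the bound. □

### C. Tensorization and the lower bound

We use Banach's theorem [23]: the maximum modulus of a symmetric real multilinear form over Euclidean unit vectors is attained with all arguments equal.

**Lemma 5.** From $F$ one can compute, in time $2^{O(mt)}$, a rational tensor $\mathcal T$ of format $(6mt,2)$ whose real spectral norm equals $\max F$.

*Proof.* For each angle write $\mathbf y=(\cos(\theta/2),\sin(\theta/2))$. For $|k|\le3$ we have
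$$e^{\mathrm ik\theta}=(y_1+\mathrm iy_2)^{3+k}(y_1-\mathrm iy_2)^{3-k}.$$
Thus $F$ is the restriction to a product of circles of a polynomial that is homogeneous of degree six in each of $mt$ vectors in $\mathbb R^2$. Its coefficients are real because $F$ is real, and hence they are rational.

Polarize in each vector. This gives a tensor $\mathcal T$ that is symmetric within each of $mt$ groups of six modes. Start from a maximizer for $\|\mathcal T\|_\sigma$ and apply Banach's theorem to one group at a time, keeping the others fixed. We obtain a maximizer whose factors agree within every group. Hence $\|\mathcal T\|_\sigma=\max|F|=\max F$. □

**Theorem 2.** Assume Gap-ETH. There is $c>0$ such that, for every admissible $q$, the spectral norm of real tensors of format $(N,2)$ cannot be approximated within $M^{1/q}$ in time $M^{c\log q}$.

*Proof.* Let $\beta=\varepsilon^2/(2400\kappa)$, and let $m$ be the largest power of two not exceeding $\beta q$. For large $q_0$ we have $m\ge\sqrt q$. Put $t=\lfloor N/(6m)\rfloor$. Since $q\le N$,
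$$t\ge\frac N{12m}\ge\frac{200\kappa}{\varepsilon^2}\cdot\frac Nq ,\qquad s\ge\frac{\varepsilon t}{72\kappa}.$$
The ratio of the two bounds in Lemma 4 is at least
$$(1+3\varepsilon/8)^s\ge2^{3\varepsilon s/8}\ge2^{\varepsilon^2t/(192\kappa)}>2^{N/q}=M^{1/q}.$$
An approximation within $M^{1/q}$ of the tensor in Lemma 5, padded to order $N$, therefore distinguishes the two cases.

The construction takes time $M^{O(1)}$. The number of variables that it accommodates is
$$t\nu\ge\frac{N\log q}{48\log(D+1)}.$$
Lemma 1 completes the proof. □

Theorems 1 and 2 match. A factor $M^{1/q}$ with large constant $q$ takes polynomial time, with an exponent of order $\log q$. Every constant factor takes time $M^{\Theta(\log\log M)}$, and so does the much weaker factor $2^{\sqrt{\log M}}$.

## IV. Rank-One Tensors in a Subspace

The construction of Section III relies on real factors, and it reproduces an assignment only approximately. We now give an exact construction that works over both fields. Subsection IV-A describes it. Subsections IV-B and IV-C derive the exact and the gap lower bounds.

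### A. Root conditions

Identify $\mathbf y\in\mathbb K^I$ with the polynomial $y(\alpha)=\sum_jy_j\alpha^{j-1}$. A *root condition* $C$ is an equation
$$\prod_{(i,\alpha)\in C}y_i(\alpha)=0$$
in which each mode $i$ occurs at most once. Let $V_C$ be the kernel of the linear map that evaluates at $\alpha$ in mode $i$ for all $(i,\alpha)\in C$, and that acts as the identity in the other modes. A rank-one tensor lies in $V_C$ exactly when it satisfies $C$.

Let $m\ge4$. A *block* now consists of $6m$ modes, with factors $y_{a,i}$ in rows $a=1,\dots,6$ and columns $i\in\mathbb Z_m$. Its *nodes* are the integers $1,\dots,(I-1)m$. Write
$$Q_{a,i}(\alpha)=\prod_{j\ne i}y_{a,j}(\alpha).$$
For every node $\alpha$ we impose
$$\prod_{i\in\mathbb Z_m} y_{a,i}(\alpha)=0\qquad(1\le a\le6), \tag{3}$$
$$Q_{1,i}(\alpha)\,y_{a,i}(\alpha)=0\qquad(2\le a\le6,\ i\in\mathbb Z_m). \tag{4}$$

The $m$ nonzero polynomials of a row have at most $(I-1)m$ roots in total. By (3), every node is therefore a root of exactly one of them. By (4), the column of that polynomial is the same in all rows. We call it the *color* $\chi(\alpha)$. Consequently,
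$$Q_{a,i}(\alpha)\ne0\iff\chi(\alpha)=i. \tag{5}$$

Split the nodes into $I-1$ layers of size $m$, and choose $\lfloor m/4\rfloor$ disjoint pairs in each layer. Fix a map from $\mathbb Z_m$ to bit strings of length $\lfloor\log(m-1)\rfloor$ that is already onto when restricted to the nonzero residues. A pair $(\alpha,\alpha')$ stores the image of $\chi(\alpha)-\chi(\alpha')$. In this section, the capacity of a block is thus
$$\nu=(I-1)\lfloor m/4\rfloor\lfloor\log(m-1)\rfloor \tag{6}$$
bits.

Take $t$ blocks and a $\kappa$-formula with at most $t\nu$ variables. Assign a stored bit to each variable. Suppose that the variables of a clause are stored in the pairs $(\alpha_1,\alpha_2)$, $(\alpha_3,\alpha_4)$ and $(\alpha_5,\alpha_6)$, which need not be distinct. For every tuple of colors $(i_1,\dots,i_6)$ that would make all its literals false, impose
$$\prod_{a=1}^6Q_{a,i_a}(\alpha_a)=0. \tag{7}$$
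The $a$th factor is taken in the block of $\alpha_a$. Shorter clauses use fewer rows. Different factors use different rows, so (7) is a root condition.

Let $V$ be the intersection of the spaces $V_C$ over all conditions (3), (4) and (7).

**Lemma 6.** The space $V$ contains a rank-one tensor if and only if the formula is satisfiable. It contains finitely many such tensors up to scaling, and none of their factors vanishes at $\alpha=0$.

*Proof.* Suppose that (3) and (4) hold in the blocks met by a clause. By (5), the conditions (7) for that clause hold exactly when the stored bits satisfy it. A rank-one tensor in $V$ thus gives a satisfying assignment. Each of its factors has $I-1$ roots among the nodes, which proves the second statement.

Conversely, every assignment can be stored. Color the pairs of a layer one at a time. Fewer than $m/2$ colors are in use at any step. For a required difference $d\ne0$ there is therefore an $i$ such that $i$ and $i+d$ are both unused. Extend the coloring to a bijection from the layer to $\mathbb Z_m$.

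Each color now has $I-1$ nodes. Let $y_{a,i}$ be the monic polynomial with the nodes of color $i$ as roots. Then (3) and (4) hold, and (7) holds if the assignment is satisfying. □

### B. Exact problems in every format

**Definition 4.** Put $E=NI\log N$. A sequence of formats is *dense* if its values $E_k$ increase to infinity with $E_{k+1}\le3E_k$, and its $k$th format is computable in time polynomial in $E_k$.

This includes fixed $I$ with $N$ running through the integers, and fixed $N$ with $I$ running through the integers.

**Theorem 3.** Assume ETH and fix $P\ge1$. There are $c>0$ and $N_0$ such that, along any dense sequence of formats with $N\ge N_0$, neither problem of Definition 1 can be solved in time $N^{cNI}$. This holds over $\mathbb R$ and over $\mathbb C$. For $P=1$ it holds even if $V$ is promised to contain finitely many rank-one tensors up to scaling.

*Proof.* Use one block with $m=\lfloor N/13\rfloor$. By (6), it stores at least $c_1E$ variables for a constant $c_1>0$. Lemma 6 reduces satisfiability to rank-one detection on $6m$ modes.

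For general $P$, let $\tau_1,\dots,\tau_P$ be distinct index tuples of length $\lceil\log P\rceil$. Put $\mathcal D=\sum_p\mathbf e_{\tau_p}\otimes\mathbf e_{\tau_p}$, and replace $V$ by $V\otimes\mathcal D$. If $\mathcal Y$ has rank one, then $\mathcal Y\otimes\mathcal D$ has rank at most $P$. If $\mathcal Y\neq0$ does not have rank one, some mode-$n$ unfolding of $\mathcal Y$ has rank at least two. Grouping that mode with the first half of $\mathcal D$ gives an unfolding of $\mathcal Y\otimes\mathcal D$ of rank at least $2P$.

For the spectral norm, read $\mathbf P_V$ as a tensor $\mathcal T_V$ of order $12m$. The Cauchy–Schwarz inequality gives
$$\|\mathcal T_V\|_\sigma=\max_{\mathcal Y,\mathcal Y'}|\langle\mathbf P_V\mathcal Y,\mathbf P_V\mathcal Y'\rangle|=\max_{\mathcal Y}\|\mathbf P_V\mathcal Y\|^2, \tag{8}$$
where $\mathcal Y$ and $\mathcal Y'$ range over unit rank-one tensors. This equals one exactly when $V$ contains a rank-one tensor.

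For large $N_0$, all these instances can be padded to order $N$. They are computed by linear algebra in time $M^{O(1)}$. This is $2^{o(E)}$ along the sequence, because $\log M/E=\log I/(I\log N)$ tends to zero.

Given a formula with $n$ variables, choose the first format with $c_1E\ge n$. For large $n$ we have $c_1E\le3n$. An algorithm with time $N^{cNI}=2^{cE}$ and $c=c_1\gamma/6$ would then contradict ETH. □

For $I=2$ the cost is $M^{\Theta(\log\log M)}$. Under ETH the problems are thus not polynomial. They are not NP-hard either, since Theorem 1 would then solve satisfiability in time $n^{O(\log\log n)}$. For comparison, a generic tensor of this format has $N!$ complex singular vector tuples [24]. The optimal running time is polynomially related to that number.

### C. Detection with a gap

With many small blocks, the same subspace stays far from all rank-one tensors when the formula is $\varepsilon$-far.

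**Lemma 7.** Let $I=2$, and let the formula be $\varepsilon$-far with $t\nu/2\le n\le t\nu$ variables. Then every unit rank-one tensor $\mathcal Y$ satisfies
$$\|\mathbf P_V\mathcal Y\|^2\le\exp\Bigl(-\frac{\varepsilon t}{18\kappa}\,m^{-36m}\Bigr).$$

*Proof.* Take unit factors. For each factor $y$, choose a node $z$ that minimizes $|y(z)|$. Let $\alpha\ne z$ be another node, and put $g=|y(\alpha)|$. Then $|y_2|\le2g$ and $|y_1|\le(2m+1)g$. Since $\mathbf y$ has unit norm, $g\ge1/(2m+3)$. Hence
$$\frac{|y(\alpha)|}{\sqrt{1+\alpha^2}}\ge\frac1{(2m+3)(m+1)}\ge m^{-3}. \tag{9}$$

Let $\hat{\mathcal Y}$ be the rank-one tensor whose factors are the polynomials $\alpha-z$. Read off an assignment from the blocks in which $\hat{\mathcal Y}$ satisfies (3) and (4), and complete it arbitrarily. By (1), at least $\varepsilon t\nu/6$ clauses are false.

For each false clause, $\hat{\mathcal Y}$ violates a condition that involves only blocks met by that clause. Indeed, either (3) or (4) fails in one of these blocks, or one of the conditions (7) fails. Each clause shares a block with at most $3\kappa\nu$ clauses, itself included. A greedy choice therefore gives $r\ge\varepsilon t/(18\kappa)$ violated conditions $C_1,\dots,C_r$ on disjoint sets of modes.

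Let $\mathbf w_j$ be the unit tensor $\bigotimes_{(i,\alpha)\in C_j}(1,\alpha)/\sqrt{1+\alpha^2}$, and let $\mathcal Y_j$ be the product of the factors of $\mathcal Y$ in the same modes. Each condition has at most $6m$ modes, so (9) gives $|\langle\mathbf w_j,\mathcal Y_j\rangle|\ge m^{-18m}$.

The projector onto $V_{C_j}$ acts as $\mathbf I-\mathbf w_j\mathbf w_j^{\mathrm T}$ on these modes. The $r$ projectors act on disjoint modes, and the range of their product contains $V$. Therefore
$$\|\mathbf P_V\mathcal Y\|^2\le\prod_{j=1}^r\bigl(1-|\langle\mathbf w_j,\mathcal Y_j\rangle|^2\bigr)\le(1-m^{-36m})^r.$$
This implies the claim. □

**Theorem 4.** Assume Gap-ETH. There is $c>0$ such that, for every admissible $q$ and format $(N,2)$, neither of the following can be done in time $M^{c\log\log q}$:

- detection with gap $M^{1/q}$, over $\mathbb R$ or $\mathbb C$;
- approximation of the complex spectral norm within $M^{1/q}$.

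*Proof.* Let $m$ be the largest integer with $m^{40m}\le q$. For large $q_0$ we have $\log m\ge\frac12\log\log q$. Put $t=\lfloor N/(12m)\rfloor\ge N/(24m)$. By (6), $t\nu\ge c_1N\log\log q$ for a constant $c_1>0$. As before, disjoint copies of the formula ensure $n\ge t\nu/2$.

In the satisfiable case, $V$ contains a rank-one tensor. In the $\varepsilon$-far case, Lemma 7 gives
$$\|\mathbf P_V\mathcal Y\|^2\le\exp\Bigl(-\frac{\varepsilon N}{432\kappa}\,m^{-36m-1}\Bigr)\le 2^{-2Nm^{-40m}}\le M^{-2/q},$$
again for large $q_0$. This is the required gap for detection. By (8), the spectral norm of $\mathcal T_V$ is one in the first case and at most $M^{-2/q}$ in the second.

Both instances have order at most $12mt\le N$ and are computed in time $M^{O(1)}$. Pad them and apply Lemma 1. □

Theorems 1, 2 and 4 identify the polynomial-time range for all problems of Definition 2, over both fields. Under Gap-ETH and for admissible nondecreasing $q$, a polynomial-time algorithm exists if and only if $q$ is bounded.

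## V. Applications

### A. Exact identification

The lower bound also applies to the full decomposition of the data. It does so already for an instantaneous mixture with rank-one coefficient vectors, which is the simplest case of the flower decomposition in [1].

**Corollary 1.** Assume ETH. There are $c>0$ and $N_0$ such that the following cannot be decided in time $N^{cNI}$ along any dense sequence of formats with $N\ge N_0$. Given $\mathbf X$, is there a factorization $\mathbf X=\mathbf G\mathbf S^{\mathrm T}$ in which $\mathbf G$ has $\operatorname{rank}\mathbf X$ columns, each of rank one after segmentation?

*Proof.* The question is whether the range of $\mathbf X$ is spanned by rank-one tensors. Start from the single block in the proof of Theorem 3, and add $6m$ new modes. Call their index tuples *tags*. There are $O(Im^8)$ root conditions, so for large $N_0$ each condition $C$ can receive its own nonconstant tag $\tau_C$.

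Let $\ell$ denote evaluation at zero in all original modes. Let $W$ consist of the tensors $\sum_\tau\mathbf e_\tau\otimes\mathcal V_\tau$ such that

- $\mathcal V_{\tau_C}\in V_C$ for every condition $C$;
- $\ell(\mathcal V_\tau)$ takes the same value $\lambda$ for all $I$ constant tags $\tau$.

Every $V_C$ is spanned by rank-one tensors. To see this, choose in each mode of $C$ a basis in which all but one vector vanish at the prescribed node, and take products. The same argument applies to $\ker\ell$. Hence the hyperplane $\lambda=0$ of $W$ is spanned by rank-one tensors. It follows that $W$ is spanned by rank-one tensors exactly when it contains one, $\mathcal U\otimes\mathcal Y$, with $\lambda\ne0$.

For such a tensor, $\mathcal U$ is nonzero at every constant tag. Since $\mathcal U$ has rank one, it has no zero entry. Thus $\mathcal Y\in V_C$ for all $C$, and the formula is satisfiable. Conversely, if the formula is satisfiable, take $\mathcal Y$ from Lemma 6 and let all entries of $\mathcal U$ be one.

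Let $\mathbf X$ be a basis matrix of $W$, padded to order $N$, and conclude as in Theorem 3. □

### B. Choice of the order

Theorems 1 and 3 quantify the computational benefit of reshaping into more modes. Table II shows the cost of exact detection as a function of the number of sensors. Along these choices the problem passes from stretched-exponential to almost polynomial time.

**TABLE II.** Worst-case cost of rank-one detection under ETH.

| Segmentation | Running time |
|---|---|
| Fixed order $N\ge N_0$ | $2^{\Theta(M^{1/N})}$ |
| Mode size $I\approx\log M$ | $M^{\Theta(\log M)}$ |
| Fixed mode size | $M^{\Theta(\log\log M)}$ |

In direction-of-arrival estimation with a uniform linear array, the coefficient vectors are complex exponentials of unit modulus. A zero-padded fast Fourier transform finds the largest correlation with such a vector, within a constant factor, in $O(M\log M)$ arithmetic operations. Segmentation enlarges this model to all rank-one tensors. By Theorem 4, under Gap-ETH no polynomial-time method gives the same guarantee for the enlarged model on all data.

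## VI. Conclusion

We determined the worst-case cost of the basic rank-one problems that arise from high-order segmentation. Under ETH, the exact problems take time $N^{\Theta(NI)}$. Under Gap-ETH, the real spectral norm in modes of size two has the optimal trade-off $M^{\Theta(\log q)}$ for a factor $M^{1/q}$, and a plain grid search attains it up to the constant in the exponent.

For complex tensors and for detection with a gap, we located the polynomial-time range but not the exponent, which lies between the orders $\log\log q$ and $\log q$. The lower bounds concern worst-case inputs and do not conflict with algebraic methods that work under rank or genericity conditions. In particular, the factorizations in Corollary 1 are not unique. Whether that lower bound persists under a promise of uniqueness remains open.
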